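\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\Cp}{C_{\mathrm{per}}}
\newcommand{\Ls}{\Lambda_{\mathrm{s}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{On the Capacity of Markov Channels with Receiver-Scheduled Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-alphabet channel is considered whose state is a stationary irreducible Markov chain, unaffected by the input and known at the receiver. The receiver may send a noiseless, instantaneous report of the state in a fraction $f$ of the slots, and it chooses these slots causally. The capacity is determined in two cases: i) the choice depends only on the states, and ii) it depends on the states and the past channel outputs. In both cases the capacity is a convex minimization, with one variable per state, built on a stopping problem for a single interval between reports. Limiting that interval to $L$ slots causes a relative error of at most $1/(fL)$. Although the receiver knows the state, the second capacity can exceed the first. Their ratio is at most $1+1/\sqrt2$, and no smaller constant holds for all channels and budgets. Finally, if the rate supported by a report of a given age does not depend on the reported state, feedback with period $T$ achieves at least the fraction $1-(1-1/T)^T$ of the capacity at $f=1/T$. This fraction is also the best possible.
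\end{abstract}

\section{Introduction}
The capacity of a time-varying channel depends on what the transmitter learns about the channel state, and on when it learns it. With perfect channel state information (CSI) at the receiver, the capacity is known for perfect CSI at the transmitter \cite{GV}, for certain kinds of imperfect CSI \cite{CS}, and for feedback with a fixed delay \cite{Vis}. Ansari Sadrabadi, Maddah-Ali and Khandani \cite{AMK} treat a finite state Markov channel (FSMC) whose state is reported once every $T$ slots. Their Theorem~1 gives the capacity as
\begin{equation}\label{per}
\Cp(T)=\frac1T\sum_{t=0}^{T-1}\sum_v\pi(v)\,c\big(P^t(v,\cdot)\big).
\end{equation}
Here $P$ is the transition matrix of the state, $\pi$ is its stationary law, and $c(\mu)$ is the maximum of $I(X;Y|U)$ over inputs $X$ independent of a state $U$ with law $\mu$.

In this paper, we keep the channel of \cite{AMK} and the number of reports, and we drop the requirement that the reports be periodic. The receiver decides in each slot whether to report, subject to a budget of $f$ reports per slot. We write $C(f)$ for the resulting capacity, and $\Cs(f)$ for the capacity when the decisions depend on the states alone. Thus $\Cp(T)\le \Cs(1/T)\le C(1/T)$. Theorem~\ref{cap} determines $C(f)$ and $\Cs(f)$ for every $0<f\le1$. Expression (\ref{per}) turns out to be the value of one feasible point of a linear program whose optimum is the capacity, and the optimum can be larger by a factor arbitrarily close to $T$.

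Given the states, the past outputs say nothing about the future of the channel. With a fixed feedback delay, feeding them back does not increase the capacity \cite{Vis}. One might therefore expect that $C=\Cs$. Theorem~\ref{gain} shows that this is false, and finds the largest possible gain:
\[
\sup_{\text{channels},\,f}\ \frac{C(f)}{\Cs(f)}=1+\frac1{\sqrt2}.
\]
Theorem~\ref{perthm} then gives the exact worst-case loss of periodic feedback when $c(P^t(v,\cdot))$ does not depend on $v$.

The closest earlier work is that of Asnani, Permuter and Weissman \cite{APW}, where the encoder and the decoder control the feedback through cost-constrained actions. Their framework is more general than ours. For stationary indecomposable channels without intersymbol interference, it expresses the capacity as a limit of normalized directed informations, achieved by code trees spanning the whole block. They also give single-letter lower bounds for an example, and convergent numerical bounds when the encoder takes the actions. So the existence of a limiting expression for $C(f)$ is not new. Our formula also contains a supremum over a time horizon. However, it involves only one interval between reports, needs no code trees, and has an explicit truncation error. For $\Cs$ it contains only single-letter mutual informations. We know of no earlier separation of $C$ from $\Cs$, and of no earlier constant bound on their ratio.

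Event-driven CSI feedback for beamforming is studied in \cite{HLK}, and the design of finite-alphabet CSI feedback in \cite{LLC}. In remote estimation and control, it is well known that a report restarts the problem and that silence carries information \cite{CM,Talli}. We use both ideas. We also use codebook multiplexing as in \cite{GV,AMK}, and the occupation measure method for constrained Markov decision problems \cite{Altman}.

Section~\ref{model} describes the system and derives the two capacities. Section~\ref{outputs} compares them. Section~\ref{eval} evaluates periodic feedback against the optimal schedule, and Section~\ref{con} concludes.

Logarithms are to base two, $a_m^n=(a_m,\dots,a_n)$, and $a^+=\max(a,0)$. For a nonnegative vector $\mu$, $|\mu|$ is the sum of its entries, and $\ip{\mu}{\gamma}=\sum_u\mu(u)\gamma(u)$. The point mass at $v$ is $\delta_v$.

\section{Markov Channel With Scheduled Feedback}\label{model}
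The input, output and state alphabets $\mathcal X,\mathcal Y,\mathcal U$ are finite. The state $U_n$ is a stationary irreducible Markov chain with transition matrix $P$ and law $\pi$. It is independent of the message and is not affected by the inputs or outputs. Given the message, all the states, and the past outputs, $Y_n$ has law $Q(\cdot|X_n,U_n)$.

For an input distribution $q$, let $I_u(q)$ be the mutual information across $Q(\cdot|\cdot,u)$. Extend it to nonnegative vectors by $I_u(q)=|q|\,I_u(q/|q|)$ and $I_u(0)=0$. The extension is concave, positively homogeneous and nonnegative. Hence it is superadditive and nondecreasing in each coordinate. For a nonnegative vector $\mu$ on $\mathcal U$, let
\[
c(\mu)=\max_{|q|=1}\sum_u\mu(u)I_u(q).
\]

\subsubsection*{Encoding and Decoding}
At the start of slot $n$ the receiver knows $O_n=(U_1^n,Y_1^{n-1})$. A \emph{schedule} specifies $A_n\in\{0,1\}$ as a function of $O_n$. It is \emph{state-driven} if each $A_n$ is a function of $U_1^n$. If $A_n=1$, the transmitter receives a report containing $O_n$. If $A_n=0$, it learns only that no report was sent. The input $X_n$ is a function of the uniform message $W\in\{1,\dots,\lceil2^{NR}\rceil\}$ and the feedback in slots $1,\dots,n$. The decoder observes $(U_1^N,Y_1^N)$. The schedule is designed together with the code and must satisfy
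\begin{equation}\label{budget}
\E\sum_{n=1}^NA_n\le Nf .
\end{equation}
The supremum of the rates achievable with vanishing average error probability is $C(f)$. With state-driven schedules it is $\Cs(f)$. The codes of Section~\ref{ach} use only the component $U_n$ of a report and never send more than $Nf$ reports. The capacities are therefore unchanged under these stricter conventions.

\subsubsection*{Cycles}
A \emph{cycle} $\xi$ describes one interval between reports, with time counted from $0$. It consists of the following.
\begin{itemize}
\item An initial state $U_0=v_\xi$ and a finite horizon $L$.
\item A distribution for a word $X=X_0^{L-1}$. The word is independent of the states and is sent without feedback.
\item A stopping time $\tau\in\{1,\dots,L\}$ of the observations $O_t=(U_0^t,Y_0^{t-1})$.
\end{itemize}
The cycle is \emph{state-driven} if $\tau$ is a stopping time of the states. Put $i_t=I_{U_t}(\Pr(X_t=\cdot\,|O_t))$, and define
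\begin{equation}\label{J}
J_\xi=\E\sum_{t<\tau}i_t=I(X;O_\tau),\qquad
\theta_\xi(u)=\E\sum_{t<\tau}\one\{U_t=u\}.
\end{equation}
The two forms of $J_\xi$ agree by the chain rule, because $U_{t+1}$ is independent of $(X,Y_t)$ given $O_t$. For $\gamma:\mathcal U\to[0,\infty)$, let
\[
\Lambda(\gamma)=\sup_\xi\big(J_\xi-\ip{\theta_\xi}{\gamma}\big)^+\in[0,\infty],
\]
and let $\Ls(\gamma)$ be the same supremum over state-driven cycles. Both functions are convex. One can read $\gamma(u)$ as the price of a slot in state $u$, and $\Lambda(\gamma)$ as the largest profit obtainable from one report.

\begin{thm}\label{cap}
For the FSMC described above and every $0<f\le1$,
\begin{equation}\label{formula}
C(f)=\min_{\gamma\ge0}\big\{\ip{\pi}{\gamma}+f\Lambda(\gamma)\big\},\qquad
\Cs(f)=\min_{\gamma\ge0}\big\{\ip{\pi}{\gamma}+f\Ls(\gamma)\big\}.
\end{equation}
Moreover,
\begin{equation}\label{sets}
\Ls(\gamma)=\sup_{L\ge1}\ \max_{v\in\mathcal U}\ \max_{\mathcal S_1,\dots,\mathcal S_{L-1}\subseteq\mathcal U}
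\Big(\sum_{t=0}^{L-1}\big[c(\mu_t)-\ip{\mu_t}{\gamma}\big]\Big)^+,
\end{equation}
where $\mu_0=\delta_v$ and $\mu_t(u)=\one\{u\in\mathcal S_t\}\,(\mu_{t-1}P)(u)$. Let $C^{(L)}(f)$ be the value of the first formula in (\ref{formula}) when only horizons up to $L$ are allowed. Then
\begin{equation}\label{trunc}
C^{(L)}(f)\le C(f)\le\Big(1+\frac1{fL}\Big)C^{(L)}(f),
\end{equation}
and the corresponding bounds hold for $\Cs(f)$.
\end{thm}

We first establish (\ref{sets}). Consider a state-driven cycle, and let $q_t$ be the law of $X_t$. Concavity gives $\E[i_t|U_0^t]\le I_{U_t}(q_t)$, so
\begin{equation}\label{letters}
J_\xi-\ip{\theta_\xi}{\gamma}\le\E\sum_{t<\tau}\big[I_{U_t}(q_t)-\gamma(U_t)\big],
\end{equation}
with equality when the letters of $X$ are independent. In particular, the right side of (\ref{letters}) is at most $\Ls(\gamma)$ for every initial state, all input distributions $q_t$, and every bounded stopping time $\tau\ge1$ of the states.

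For fixed $q_t$ and $L$, maximizing this right side is a finite-horizon stopping problem for a Markov chain. By backward induction, there are sets $\mathcal S_t$ such that it is optimal to stop at the first $t\ge1$ with $U_t\notin\mathcal S_t$, or at $L$. For this rule $\Pr(\tau>t,U_t=u)=\mu_t(u)$. Maximizing over each $q_t$ gives (\ref{sets}), horizon by horizon.

\subsection{Achievability}\label{ach}
Fix a class of cycles: all cycles or the state-driven ones, with or without a bound on the horizon. For $\mu\ge0$ and $f'\ge0$, define
\begin{equation}\label{packing}
\Gamma(\mu,f')=\sup\Big\{\sum_\xi\nu_\xi J_\xi:\ \sum_\xi\nu_\xi\theta_\xi\le\mu,\ \ \sum_\xi\nu_\xi\le f'\Big\},
\end{equation}
where $\nu\ge0$ ranges over finitely supported weights on the class. Since $J_\xi\le|\theta_\xi|\log|\mathcal X|$, the function $\Gamma$ is finite. It is also concave, nondecreasing and positively homogeneous. At the interior point $(\pi,f)$ it therefore has a supergradient $(\gamma,\lambda)\ge0$, and homogeneity gives
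\[
\Gamma(\pi,f)=\ip{\pi}{\gamma}+f\lambda,\qquad
\Gamma(\mu,f')\le\ip{\mu}{\gamma}+f'\lambda\quad\text{for all }(\mu,f').
\]
Taking $(\mu,f')=(\theta_\xi,1)$ shows that $J_\xi-\ip{\theta_\xi}{\gamma}\le\lambda$ for every cycle in the class. Thus the objective in (\ref{formula}) for this class, evaluated at $\gamma$, is at most $\Gamma(\pi,f)$. It remains to show that $\Gamma(\pi,f)$ is achievable.

Take weights feasible for $(\pi,f)$, and discard the cycles of weight zero. After scaling the weights by a factor close to one, we have $\sum_\xi\nu_\xi<f$, and $\sigma=\pi-\sum_\xi\nu_\xi\theta_\xi$ is strictly positive. Put $\omega=\sigma+\sum_\xi\nu_\xi\delta_{v_\xi}$.

The receiver makes decisions at certain epochs, the first of which is slot 1. At an epoch with state $u$, it does one of two things.
\begin{itemize}
\item With probability $\sigma(u)/\omega(u)$ it stays silent and ignores the output. The next slot is an epoch.
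\item With probability $\nu_\xi/\omega(u)$, for each $\xi$ with $v_\xi=u$, it reports and runs the cycle $\xi$. The next epoch is the stopping time of that cycle.
\end{itemize}
The choice is made from $U_n$ and a random variable shared by the terminals, drawn independently for each slot. A report of $U_n$ thus tells the transmitter which cycle has begun. It then sends a fresh word with the law specified by $\xi$, padded with a fixed letter, until the next report arrives. It need not know when a cycle has ended.

We compute the frequency of each cycle. Let $e_\xi$ be the law of $U_\tau$. The Markov property gives $\theta_\xi P=\theta_\xi-\delta_{v_\xi}+e_\xi$. Substituting $\pi=\sigma+\sum_\xi\nu_\xi\theta_\xi$ in $\pi P=\pi$, we obtain
\[
\sigma P+\sum_\xi\nu_\xi e_\xi=\omega .
\]
Hence $\omega$ is an invariant measure for the chain of states seen at the epochs. That chain is irreducible, because $P$ is irreducible and $\sigma>0$. The mean time between its epochs is $(|\sigma|+\sum_\xi\nu_\xi|\theta_\xi|)/|\omega|=1/|\omega|$. By the ergodic theorem, the number of cycles of type $\xi$ completed in $N$ slots is $N\nu_\xi+o(N)$ almost surely.

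Fix $0<\eta<1$ and let $N_\xi=\lfloor(1-\eta)N\nu_\xi\rfloor$. For each $\xi$, draw a codebook of $\lceil2^{N_\xi(J_\xi-\eta)}\rceil$ independent codewords, each made of $N_\xi$ independent words with the law of $\xi$. The message selects one codeword from each codebook. The $j$th cycle of type $\xi$ carries the $j$th word of the selected codeword, or an independent dummy word if $j>N_\xi$.

Averaged over the codebooks, this is the process just analyzed. By the strong Markov property, the pairs $(X,O_\tau)$ of successive cycles of type $\xi$ are i.i.d., with mutual information $J_\xi$. They are independent of the unsent codewords. The random coding theorem for discrete memoryless channels \cite{Gallager} shows that each codeword can be decoded from the first $N_\xi$ cycles of its type, with vanishing error probability.

With probability tending to one, all these cycles end within the block and at most $Nf$ reports are sent. We suppress any further report and count the exceptional event as an error. The budget then holds surely, so the codebooks, dummy words and shared variables can be fixed at values with vanishing error probability. The resulting schedule is state-driven if the cycles are. Letting $\eta\to0$ shows that $\sum_\xi\nu_\xi J_\xi$ is achievable.

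\subsection{Converse}\label{conv}
Consider a sequence of codes of rate $R$ with vanishing error probability. The state $U_n$ is independent of $W$ given $(U_1^{n-1},Y_1^{n-1})$, and $X_n$ is a function of $(W,O_n)$. Fano's inequality and the chain rule give
\begin{equation}\label{fano}
NR-o(N)\le I(W;U_1^N,Y_1^N)=\sum_{n=1}^NI(X_n;Y_n|O_n).
\end{equation}

Declare some slots to be \emph{cuts}, in such a way that $O_n$ determines whether $n$ is a cut. Slot 1 and all report slots must be cuts. Condition on a value of $O_n$ for which $n$ is a cut, and consider the word that the encoder would send in slots $n,\dots,N$ if no later report arrived. This word is a function of $W$, so it is conditionally independent of the future states. It agrees with the true input until the next cut. Therefore, the piece from $n$ until the next cut, or until $N+1$, is a cycle. It is state-driven if the states determine the cuts.

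The right side of (\ref{fano}) is the expected sum of $J_\xi$ over the pieces, and the expected sum of $\theta_\xi$ is $N\pi$. Suppose that every piece satisfies $J_\xi-\ip{\theta_\xi}{\gamma}\le\lambda$, where $\lambda\ge0$, and that the expected number of cuts is at most $Nf'+o(N)$. Then
\begin{equation}\label{cut}
R\le\ip{\pi}{\gamma}+f'\lambda .
\end{equation}
With no additional cuts, we take $f'=f$ and $\lambda=\Lambda(\gamma)$, or $\lambda=\Ls(\gamma)$ for state-driven schedules. Together with Section~\ref{ach}, this proves (\ref{formula}). It also shows that each capacity equals $\Gamma(\pi,f)$ for its class of cycles.

With additional cuts at $L+1,2L+1,\dots$, each piece is a cycle of horizon at most $L$, and $f'=f+1/L$. Since $\gamma\ge0$, (\ref{cut}) gives the upper bound in (\ref{trunc}). The lower bound was proved in Section~\ref{ach}. \hfill$\blacksquare$

\textit{Remark:} For each $v$, take the cycle with $\tau\equiv T$ and the best independent letters, and give it weight $\pi(v)/T$. These weights are feasible in (\ref{packing}) at $(\pi,1/T)$, and their value is (\ref{per}).

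\section{The Gain From Output-Dependent Schedules}\label{outputs}
Under a state-driven schedule, silence has the same meaning for every message. Under a general schedule, silence can tell the transmitter that the particular input it has chosen is still getting through, even before the receiver has learned that input. The next theorem measures this effect.

\begin{thm}\label{gain}
For every FSMC of Section~\ref{model} and every $0<f\le1$,
\begin{equation}\label{ratio}
\Cs(f)\le C(f)\le\Big(1+\frac1{\sqrt2}\Big)\Cs(f).
\end{equation}
For every $\epsilon>0$, there are such a channel and an integer $T$ with $C(1/T)>(1+1/\sqrt2-\epsilon)\,\Cs(1/T)$.
\end{thm}

The first inequality is immediate. The rest of the proof relates the ratio to the problem of inspecting a unit with a random lifetime, paying for each inspection and for the time until its failure is found. That cost criterion goes back to \cite{BHP}.

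\subsection{Achievability}
We construct channels that approach the constant. There are three integer parameters $h\ge16$, $K\ge2$ and $m\ge2$. We will let $m\to\infty$, then $K\to\infty$, and then $h\to\infty$.

\subsubsection{A lifetime distribution}
Let $\lambda=h^2$, and let $d$ be the least even integer with $d\ge\sqrt2\,\lambda$. Put $p_a=1$ for all integers $a<h$, and $w_a=h$ for $0\le a<h$. For $a\ge h$, define
\begin{equation}\label{rec}
(\lambda+d)\,p_a=\sum_{i=1}^dp_{a-i},\qquad w_a=p_{a-d}.
\end{equation}
Let $r_a=w_a/p_a$ for $a\ge0$. In the channel below, $p_a$ is the probability that an input survives to age $a$, and $mr_a$ is about the number of bits it delivers at that age.

We have $p_h<1$, and $(\lambda+d)(p_{a+1}-p_a)=p_a-p_{a-d}$ for $a\ge h$. By induction, $p_a$ is positive and nonincreasing. For $a\ge h$, (\ref{rec}) gives $(\lambda+d)p_a\ge(d/2)p_{a-d/2}$. Hence $p_{a-d/2}\le4p_a$ for every $a$, and so
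\[
1\le r_a\le h\qquad(a\ge0).
\]
We also have
\begin{equation}\label{segment}
\sum_{t=a}^{a+l}(w_t-p_a)\le\lambda p_a\qquad(a,l\ge0).
\end{equation}
Indeed, for $a\ge h$ the terms with $t<a+d$ are nonnegative and sum to $\lambda p_a$ by (\ref{rec}), while the later terms are nonpositive. For $a<h$, only terms with $t<h$ can be positive, and they sum to at most $h^2$.

Let $\bar p=\sum_{a\ge0}p_a$ and $\bar w=\sum_{a\ge0}w_a$. These sums are finite, since $p_a\le\frac d{\lambda+d}\,p_{a-d}$ for $a\ge h$. Summing (\ref{rec}) over $a\ge h$ gives $\sum_{a\ge h}p_a=d(d+1)/(2\lambda)$. Consequently,
\begin{equation}\label{sums}
\bar p=h+\frac{d(d+1)}{2\lambda},\qquad \bar w=\lambda+d+\frac{d(d+1)}{2\lambda}.
\end{equation}
Thus $\bar p/\lambda\to1$ and $\bar w/\lambda\to2+\sqrt2$ as $h\to\infty$.

\subsubsection{The channel}
An input is a triple $x=(b,\kappa,z)$. It has a birth index $b\in\{1,\dots,K\}$, a key $\kappa\in\{1,\dots,m\}$, and a payload $z=(z_0,\dots,z_{K-1})$, where $z_a$ is a string of $\lfloor mr_a\rfloor$ bits.

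Certain slots are \emph{ticks}, numbered cyclically $1,\dots,K$. The state consists of the number $j$ of the latest tick, a flag showing whether the present slot is a tick, and a set $\mathcal B$ of \emph{live} inputs. The waiting time for tick $j$ is geometric on $\{1,2,\dots\}$ with parameter $\beta_j=m^{j-K-1}$. The set $\mathcal B$ changes only at ticks, as follows.
\begin{itemize}
\item At tick 1, all inputs are removed. At tick $j>1$, each live input with birth index $b$ is kept with probability $p_{j-b}/p_{j-b-1}$.
\item Then, at tick $j$, a uniform key $\kappa$ is drawn and all inputs $(j,\kappa,z)$ are added.
\end{itemize}
All waiting times, survival decisions and keys are independent. At tick $j$, a live input $(b,\kappa,z)$ produces the output $z_{j-b}$. In all other cases the output is an erasure.

On the states reachable from tick 1, this is a finite irreducible Markov chain. The \emph{frames}, which run from one tick 1 until the next, are i.i.d.\ with mean length $F=\sum_j1/\beta_j$. The expected sum of any function $\gamma$ of the state over a frame is $F\ip{\pi}{\gamma}$.

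\subsubsection{A lower bound on $C$}
We cover a frame by consecutive cycles, starting at tick 1. A cycle that starts at tick $b$, where the key $\kappa$ was drawn, sends $(b,\kappa,Z)$ in every slot, with a fresh uniform payload $Z$. It stops at the tick that follows its first erased tick, or at the next tick 1 if that comes first. These stopping times are unbounded, but truncation and monotone convergence show that $J_\xi\le\Lambda(\gamma)+\ip{\theta_\xi}{\gamma}$ still holds.

Let $D$ be the number of ticks of the cycle at which the input is live. Then $D$ is independent of $Z$, and $\Pr(D>a)=p_a$ for $0\le a\le K-b$. The observations determine $(D,Z_0^{D-1})$. Since $r_a\ge1$,
\[
J_\xi\ge\sum_{a=0}^{K-b}p_a\lfloor mr_a\rfloor\ge(m-1)\sum_{a=0}^{K-b}w_a .
\]
Let $n_K$ be the expected number of cycles in a frame, and let $g_K$ be the expected sum of $\sum_{a=0}^{K-b}w_a$ over their starting ticks $b$. The starting ticks are the points in $\{1,\dots,K\}$ of a renewal process with mean gap $1+\bar p$, whose law does not depend on $m$. Hence $n_K$ and $g_K$ do not depend on $m$, and the elementary renewal theorem gives
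\begin{equation}\label{renewal}
\frac{n_K}K\to\frac1{1+\bar p},\qquad\frac{g_K}K\to\frac{\bar w}{1+\bar p}\qquad(K\to\infty).
\end{equation}
Choose $T=\lfloor F/n_K\rfloor$ and $f=1/T$. Then $Ff\ge n_K$, and $Ff\to n_K$ as $m\to\infty$. Let $\gamma$ attain the first minimum in (\ref{formula}). Summing over the cycles of a frame, we get
\begin{equation}\label{lower}
(m-1)g_K\le n_K\Lambda(\gamma)+F\ip{\pi}{\gamma}\le F\,C(f).
\end{equation}

\subsubsection{An upper bound on $\Cs$}
Now let $\gamma=m$ at ticks and $\gamma=0$ elsewhere, so that $F\ip{\pi}{\gamma}=mK$. We apply (\ref{cut}) with an additional cut at every tick 1, which gives $f'=f+1/F$. We claim that every state-driven cycle that stops no later than the next tick 1 satisfies
\begin{equation}\label{claim}
J_\xi-\ip{\theta_\xi}{\gamma}\le m\big(\lambda+h+1+o(1)\big).
\end{equation}
Here and below, $o(1)$ tends to zero as $m\to\infty$ for fixed $h$ and $K$, uniformly over the cycles.

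We bound the right side of (\ref{letters}), defining $q_t$ arbitrarily beyond the horizon. Let the initial state have tick number $j$ and live set $\mathcal B$. Put $t_0=0$ and $k=K-j$, and let $t_1<\dots<t_k$ be the times of ticks $j+1,\dots,K$. Slot 0 contributes at most $mh+1$, because an output is an erasure or a string of at most $mh$ bits. The only other slots that contribute are $t_1,\dots,t_k$.

For $x=(b,\kappa,z)\in\mathcal B$, put $a=j-b$ and $\phi_i(x)=w_{a+i}/p_a$. This is $r_{a+i}$ times the probability that $x$ is live at time $t_i$. For $x\notin\mathcal B$, put $\phi_i(x)=0$. Write $\phi_i(q)=\sum_xq(x)\phi_i(x)$. Then $0\le\phi_i\le h$. From (\ref{segment}) and $w_a\ge p_a$,
\begin{equation}\label{phi}
\sum_{i=1}^l\big(\phi_i(q)-1\big)\le\lambda\qquad\text{for every distribution $q$ and every $l\le k$.}
\end{equation}

First, we show that the mutual information at $t_i$ cannot be much larger than $m\phi_i(q_{t_i})$. Condition on the tick times and put $q=q_{t_i}$. Call $x$ \emph{light} if $q(x)\le1/m$. For a given state at time $t_i$ and $X\sim q$, let $V=X$ if $X$ is not light. Otherwise, let $V$ record the birth index of $X$ and whether $X$ is live. Then $V$ takes at most $m+2K$ values, so
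\[
I_{U_{t_i}}(q)\le H(V)+H(Y|V)\le\log(m+2K)+m\sum_{x=(b,\kappa,z)\text{ light, live at }t_i}q(x)\,r_{j+i-b}.
\]
In the last sum, the contributions of the inputs $x\in\mathcal B$ are independent. Their total has mean at most $\phi_i(q)$ and variance at most $h^2/m$. An input outside $\mathcal B$ can be live only if its key is drawn at its birth index, after time 0. Such inputs therefore contribute at most $h/m$ in expectation. It follows that
\[
\E\Big(\frac1mI_{U_{t_i}}(q_{t_i})-\phi_i(q_{t_i})\Big)^+\le\frac{\log(m+2K)}m+\frac h{\sqrt m}+\frac hm=o(1).
\]
Using this in (\ref{letters}), we obtain
\begin{align}
\frac{J_\xi-\ip{\theta_\xi}{\gamma}}m
&\le h+o(1)+\E\sum_{i=1}^k\one\{\tau>t_i\}\big(\phi_i(q_{t_i})-1\big)\notag\\
&\le h+1+o(1)+\E\sum_{i=1}^k\one\{\tau>t_{i-1}\}\big(\phi_i(q_{t_i})-1\big).\label{shift}
\end{align}
The second step adds at most one term to the sum, and that term is at least $-1$.

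Second, we show that the transmitter cannot aim different input distributions at different ticks. Condition on the states up to time $t_{i-1}$, which determine whether $\tau>t_{i-1}$. The gap $t_i-t_{i-1}$ is geometric with parameter $\beta=\beta_{j+i}$. The time $t_k-t_i$ is independent of it and has mean at most $1/(\beta(m-1))$. Shifting this geometric law by an integer $s\ge0$ changes it by $1-(1-\beta)^s\le s\beta$ in total variation. The conditional laws of $t_i$ and $t_k$ are thus within $1/(m-1)$ of each other.

We may therefore replace every $q_{t_i}$ in (\ref{shift}) by $q_{t_k}$, at a total cost of at most $Kh/(m-1)=o(1)$. After the replacement, the sum is at most $\lambda$ on every sample path, by (\ref{phi}). This proves (\ref{claim}).

Now (\ref{cut}) gives $F\Cs(f)\le mK+m(Ff+1)(\lambda+h+1+o(1))$. Combining this with (\ref{lower}),
\[
\liminf_{m\to\infty}\frac{C(f)}{\Cs(f)}\ge\frac{g_K}{K+(n_K+1)(\lambda+h+1)}.
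\]
By (\ref{renewal}), the right side tends to $\bar w/(\bar p+\lambda+h+2)$ as $K\to\infty$. By (\ref{sums}), this tends to $(2+\sqrt2)/2=1+1/\sqrt2$ as $h\to\infty$.

\subsection{Converse}
Consider any channel of Section~\ref{model}. Let $\gamma$ attain the second minimum in (\ref{formula}), and let $\lambda>\Ls(\gamma)$. Take an arbitrary cycle $\xi$ with horizon $L$. For $0\le a\le t<L$, define
\[
q_{a,t}(x)=\Pr(X_t=x,\ \tau>a\,|\,U_0^a),\qquad p_a=|q_{a,t}|=\Pr(\tau>a\,|\,U_0^a).
\]
Given $U_0^a$, the later states are independent of $(X,O_a)$. These quantities are therefore unchanged if we condition on all of $U_0^L$. In particular, $q_{t,t}\le q_{a,t}$. The homogeneity, concavity and monotonicity of $I_u$ give
\begin{equation}\label{key}
\E\big[\one\{\tau>t\}\,i_t\,\big|\,U_0^t\big]\le I_{U_t}(q_{t,t})\le I_{U_t}(q_{a,t}).
\end{equation}

We divide the cycle by a randomly shifted grid. Let $G_t=\sum_{s<t}\gamma(U_s)$, so that $\E G_\tau=\ip{\theta_\xi}{\gamma}$. Fix $\ell>0$, and let $\Delta$ be uniform on $[0,\ell)$ and independent of everything else. The grid is $\{\Delta+j\ell:j\ge0\}$. Call $t\in\{1,\dots,L-1\}$ a \emph{checkpoint} if $[G_t,G_{t+1})$ contains a grid point. The times $0$ and $L$ are also checkpoints. For a checkpoint $a<L$, let $a'$ be the next one.

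For fixed $\Delta$, the states $U_0^a$ determine whether $a$ is a checkpoint, and $a'$ is a stopping time of the states. Condition on $\Delta$ and on a value of $U_0^a$ for which $a$ is a checkpoint. We apply the statement following (\ref{letters}) with initial state $U_a$, input distributions $q_{a,t}/p_a$, and stopping time $a'-a$. This gives
\[
\E\Big[\sum_{a\le t<a'}I_{U_t}(q_{a,t})\,\Big|\,U_0^a,\Delta\Big]\le p_a\,\E\big[\lambda+G_{a'}-G_a\,\big|\,U_0^a,\Delta\big],
\]
which also holds when $p_a=0$. Sum over the checkpoints, and use (\ref{key}) and $p_a=\Pr(\tau>a|U_0^L,\Delta)$. We obtain
\begin{equation}\label{inspect}
J_\xi\le\E\sum_{\text{checkpoints }a<\tau}(\lambda+G_{a'}-G_a)
=\lambda\,\E\,\#\{\text{checkpoints }a<\tau\}+\E G_{a^*},
\end{equation}
where $a^*$ is the first checkpoint with $a^*\ge\tau$.

The number of checkpoints in $\{1,\dots,\tau-1\}$ is at most the number of grid points in $[0,G_\tau)$, whose mean over $\Delta$ is $G_\tau/\ell$. The interval $[G_\tau,G_{a^*})$ contains no grid point. So $G_{a^*}-G_\tau$ is at most the distance from $G_\tau$ to the next grid point, whose mean is $\ell/2$. Hence (\ref{inspect}) yields
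\[
J_\xi\le\lambda+\frac\ell2+\Big(1+\frac\lambda\ell\Big)\ip{\theta_\xi}{\gamma}.
\]
Choose $\ell=\sqrt2\,\lambda$, and write $\rho=1+1/\sqrt2$. Then $J_\xi-\ip{\theta_\xi}{\rho\gamma}\le\rho\lambda$. Letting $\lambda$ decrease to $\Ls(\gamma)$ shows that $\Lambda(\rho\gamma)\le\rho\Ls(\gamma)$. By Theorem~\ref{cap},
\[
C(f)\le\ip{\pi}{\rho\gamma}+f\Lambda(\rho\gamma)\le\rho\,\Cs(f).
\]
\hfill$\blacksquare$

\textit{Remark:} The constant is approached with growing alphabets and $f\to0$. We do not determine the largest ratio for fixed alphabet sizes or a fixed budget.

\section{Performance Evaluation}\label{eval}
We now compare (\ref{per}) with the capacity at the same budget.

\begin{thm}\label{perthm}
Let $T\ge1$ be an integer. Every FSMC of Section~\ref{model} satisfies $\Cp(T)\ge C(1/T)/T$. If $c(P^t(v,\cdot))$ does not depend on $v$ for each $0\le t<T$, then
\begin{equation}\label{e}
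\Cp(T)\ge\Big[1-\Big(1-\frac1T\Big)^T\Big]C(1/T)\ge\Big(1-\frac1e\Big)C(1/T).
\end{equation}
For each $T$, the factors $1/T$ and $1-(1-1/T)^T$ are the best possible in their respective classes.
\end{thm}

Taking $\gamma(u)=c(\delta_u)$ gives $\Lambda(\gamma)=0$. Hence $C(f)\le\sum_u\pi(u)c(\delta_u)\le T\Cp(T)$, which is the first bound.

For the second bound, write $\psi_t=c(P^t(v,\cdot))$ and $f=1/T$. Take weights feasible in (\ref{packing}) at $(\pi,f)$, and let
\[
R_t=\sum_\xi\nu_\xi\,\E_\xi\sum_{t\le s<\tau}i_s .
\]
By (\ref{key}) and the Markov property, every cycle satisfies
\[
\E[\one\{\tau>a+t\}\,i_{a+t}]\le\psi_t\Pr(\tau>a)\qquad(a\ge0,\ 0\le t<T).
\]
Taking $a=0$ gives $R_t-R_{t+1}\le f\psi_t$. Summing over $a$ gives $R_t\le\psi_t\sum_\xi\nu_\xi|\theta_\xi|\le\psi_t$. Therefore $D_t=R_0-f\sum_{s<t}\psi_s$ satisfies $D_t\le R_t\le\psi_t$, and
\[
D_{t+1}=D_t-f\psi_t\le(1-f)D_t\qquad(0\le t<T).
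\]
This is the recursion familiar from the analysis of greedy algorithms \cite{NWF}. It gives $R_0-\Cp(T)=D_T\le(1-f)^TR_0$. The supremum of $R_0$ is $\Gamma(\pi,f)=C(f)$, which proves (\ref{e}).

To show that the factors are sharp, we solve an example. Let $\mathcal U=\{1,\dots,M\}$ with $M\ge2$, and let $P(u,v)=\alpha\one\{u=v\}+(1-\alpha)/M$ with $0\le\alpha<1$. An input consists of a guess of the state and a bit. The output is that bit if the guess is right, and a fair coin otherwise. Then $I_u(q)$ is at most the probability of guessing $u$, with equality for an independent fair bit. Thus $c(\mu)=\|\mu\|_\infty$ and $\psi_t=1/M+(1-1/M)\alpha^t$. We claim that
\begin{equation}\label{example}
\Cp(T)=\frac1M+\Big(1-\frac1M\Big)\frac{1-\alpha^T}{T(1-\alpha)},\qquad
C(f)=\Cs(f)=\min\Big\{1,\ \frac1M+\frac f{1-\alpha}\Big\}.
\end{equation}
The first formula is (\ref{per}). For the second, reporting every change of state achieves rate 1 with budget $(1-\alpha)(1-1/M)$, and sending no reports achieves rate $1/M$. Time sharing gives the lower bound.

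For the upper bound, note that $J_\xi$ is at most the expected number of right guesses before $\tau$. Condition on the word $X$, and let $\mu_t(u)=\Pr(\tau>t,U_t=u|X)$. Then $\mu_{t+1}\le\mu_tP$, which implies
\[
(1-\alpha)\big(\|\mu_t\|_\infty-|\mu_t|/M\big)\le\|\mu_t\|_\infty-\|\mu_{t+1}\|_\infty .
\]
Summing over $t$ and averaging over $X$ gives $\Lambda(\gamma)\le1/(1-\alpha)$ for $\gamma\equiv1/M$. Also $C(f)\le1$, since the output is binary. This proves (\ref{example}). Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Capacities (\ref{example}) in bits per slot, for $M=8$ and $\alpha=0.9$.}\label{tab}
\begin{tabular}{l|ccccc}
$T$ & 1 & 5 & 10 & 20 & 50\\\hline
Periodic feedback, $\Cp(T)$ & 1 & 0.842 & 0.695 & 0.509 & 0.299\\
Optimal schedule, $C(1/T)$ & 1 & 1 & 1 & 0.625 & 0.325
\end{tabular}
\end{table}

With $\alpha=1-1/T$, we have $C(1/T)=1$, while $\Cp(T)\to1-(1-1/T)^T$ as $M\to\infty$. So the factor $1-(1-1/T)^T$ is sharp.

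Finally, let $T\ge2$ and add a state 0 in which the output is always a fair coin. Let the states be i.i.d., with probability $1-1/T$ for state 0 and $1/(TM)$ for each other state. Reporting exactly the nonzero states meets (\ref{budget}) and achieves rate $1/T$. On the other hand, $\Cp(T)=T^{-2}(1+(T-1)/M)$, which tends to $T^{-2}$ as $M\to\infty$. So the factor $1/T$ is sharp as well. \hfill$\blacksquare$

\section{Conclusion}\label{con}
For finite state Markov channels with receiver CSI and an input-independent state, we determined the capacity when the receiver chooses the feedback slots under a budget. It is achieved by multiplexing codebooks, one for each type of interval between reports. Letting the choice of slots depend on the channel outputs can increase the capacity, and the supremum of the gain is the factor $1+1/\sqrt2$. Periodic feedback can lose a factor arbitrarily close to $T$. It retains more than $1-1/e$ of the capacity when the rate supported by a report depends only on its age.

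\end{document}
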